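# KL divergence of max-of-n: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Hilton's theorem on the Kullback–Leibler divergence from a finitely supported distribution to the maximum of $n$ i.i.d. samples from it. The theorem says that this divergence is $\log n-\frac{n-1}{n}-\varepsilon$ with $0\le\varepsilon<np_{\max}+n^3p_{\max}^2/4$, where $p_{\max}$ is the mass of the largest atom. Our proof obtains both bounds at once from the inequality $\log t\le t-1$ and a telescoping sum, and gives the stronger estimate $\varepsilon\le np_{\max}$. A separate convexity argument improves this to $\varepsilon\le c\,np_{\max}$ with the optimal constant $c=0.1618\ldots$, which confirms Hilton's conjecture that $\varepsilon<np_{\max}/4$.

## 1 Introduction

*Best-of-n sampling* draws $n$ independent outputs from a model and keeps the one that a reward model scores highest. If distinct outputs have distinct scores, we can identify each output with its score. The procedure then replaces a distribution $P$ over $\mathbb R$ by the distribution $P_{(n)}$ of the maximum of $n$ i.i.d. samples from $P$.

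The size of this change is usually reported using the formula $\log n-\frac{n-1}{n}$ for the KL divergence [Stiennon et al., 2020, Appendix G.3]. The formula is exact for absolutely continuous $P$, but for finitely supported $P$ it is off by an error term

$$\varepsilon=\log n-\frac{n-1}{n}-D_{\mathrm{KL}}\left(P_{(n)}\parallel P\right).$$

The main theorem of Hilton [2023] states that

$$0\le\varepsilon<np_{\max}+\frac{n^3p_{\max}^2}{4},$$

where $p_{\max}$ is the mass of the largest atom of $P$. Hilton's argument, the only earlier one we know for the full statement, discretizes an integration by parts. It uses six auxiliary inequalities, repeated summation by parts and three separately estimated error terms.

The closest other work is that of Beirami et al. [2025, Section 3], who prove $0\le\varepsilon\le 2n(n-1)\sum_xP(x)^2$. This does not imply Hilton's upper bound: for the uniform distribution on $n^2$ points their bound tends to $2$, while Hilton's is $\frac{5}{4n}$. Mroueh [2024, Theorem 1] derives the lower bound $\varepsilon\ge0$ from the data processing inequality.

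In this work we prove the whole theorem from scratch, without using any of these results.

- In Section 2, we write $\log n-\frac{n-1}{n}$ as an integral over $[0,1]$.
- In Section 3, we cut $[0,1]$ into one interval per atom of $P$. Each interval contributes to $\varepsilon$ at least zero, and at most its length times the increase of $nu^{n-1}$ across it. The increases telescope, so $0\le\varepsilon\le np_{\max}$. This completes the proof of Hilton's theorem.
- In Appendix A, we find the best constant in this bound and so prove the conjecture of Hilton [2023, Section 4]. The main proof does not depend on the appendix.

The partition of $[0,1]$ appears in Beirami et al. [2025, Section 2]. As we recall it, their appendix also splits $\varepsilon$ over the intervals as in (1) below, and we claim no novelty for either step. Our contribution is to bound the pieces by quantities that telescope. The tools are classical: the usual bound of KL divergence by $\chi^2$ divergence, and the sum from the textbook proof that monotone functions are Riemann integrable.

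In practical terms, the formula is accurate whenever $np_{\max}$ is small. For $n\le10^3$ and $p_{\max}\le10^{-6}$, our results give $\varepsilon<1.62\times10^{-4}$.

## 2 The continuous case

All that we need from the continuous case is one well-known integral. Logarithms are natural, and $0\log0=0$.

**Definition.** For an integer $n\ge1$ and $u\in[0,1]$, let

$$K_n=\log n-\frac{n-1}{n}\qquad\text{and}\qquad g_n(u)=nu^{n-1},$$

with $g_1\equiv1$. Thus $g_n$ is the density of the maximum of $n$ independent uniform samples from $[0,1]$.

**Proposition 1.** *For every integer $n\ge1$, we have $\int_0^1g_n\log g_n=K_n$.*

*Proof.* Substituting $v=u^n$ turns the integral into $\int_0^1\left(\log n+\frac{n-1}{n}\log v\right)\mathrm dv=K_n$. □

## 3 The discrete case

We now prove Hilton's theorem, in a form that dispenses with the quadratic term.

**Theorem 1.** *Suppose that $P$ is a finitely supported distribution over $\mathbb R$ whose largest atom has mass $p_{\max}$, and that $n\ge1$ is an integer. Then $\varepsilon=K_n-D_{\mathrm{KL}}\left(P_{(n)}\parallel P\right)$ satisfies*

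$$0\le\varepsilon\le np_{\max}.$$

*In particular, $0\le\varepsilon<np_{\max}+n^3p_{\max}^2/4$.*

*Proof.* Let the atoms of $P$ be $x_1<\dots<x_k$, with masses $p_1,\dots,p_k>0$. Put $a_i=p_1+\dots+p_i$, with $a_0=0$, and write $I_i=(a_{i-1},a_i]$ and $g=g_n$. The maximum of $n$ samples is at most $x_i$ with probability $a_i^n$, so it equals $x_i$ with probability

$$q_i=a_i^n-a_{i-1}^n=\int_{I_i}g.$$

Hence $r_i=q_i/p_i>0$ is the average of $g$ over $I_i$. By definition $D_{\mathrm{KL}}\left(P_{(n)}\parallel P\right)=\sum_iq_i\log r_i$, and subtracting this from the integral in Proposition 1 gives

$$\varepsilon=\sum_{i=1}^k\varepsilon_i,\qquad\text{where}\qquad\varepsilon_i=\int_{I_i}g\log\frac{g}{r_i}.\tag{1}$$

Let $\Delta_i=g(a_i)-g(a_{i-1})$. Since $g$ is nondecreasing, $r_i\ge g(a_{i-1})$, and so $g-r_i\le\Delta_i$ on $I_i$. Applying $\log t\le t-1$ with $t=r_i/g$ and with $t=g/r_i$, we have on $I_i$

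$$g-r_i\;\le\;g\log\frac{g}{r_i}\;\le\;\frac{g}{r_i}\,(g-r_i)\;\le\;\frac{g}{r_i}\,\Delta_i.$$

Integrating over $I_i$, where $\int_{I_i}g=p_ir_i$, gives $0\le\varepsilon_i\le p_i\Delta_i$. Therefore

$$0\le\varepsilon\le p_{\max}\sum_{i=1}^k\Delta_i=p_{\max}\bigl(g(1)-g(0)\bigr)\le np_{\max}.\qquad\square$$

Theorem 1 shows that $\varepsilon\to0$ whenever $p_{\max}=o(n^{-1})$, whereas Hilton's bound needs $p_{\max}=o(n^{-3/2})$. Hilton predicted this improvement, conjecturing from numerical experiments that $\varepsilon<np_{\max}/4$. That inequality holds too, and the best constant can be found exactly.

**Theorem 2.** *Under the hypotheses of Theorem 1,*

$$\varepsilon\le c\,np_{\max},\qquad\text{where}\qquad c=\frac{K_5}{5}=\frac{\log5}{5}-\frac{4}{25}=0.1618\ldots<\frac14.$$

*No smaller constant works for all $P$ and $n$.*

The proof keeps the decomposition (1) and the telescoping sum, and changes only the upper estimate for $\varepsilon_i$. It is given in Appendix A.

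*Remark.* The argument printed for $\varepsilon\ge0$ in Hilton [2023, Appendix A] contains a slip. Its first step bounds the divergence by $\log n+(n-1)\sum_iq_i\log a_i$. For a point mass this equals $\log n$, which already exceeds $K_n$ when $n\ge2$, and the three inequalities that follow are applied in the wrong direction. The statement itself is correct, by Theorem 1 or by the results of Beirami et al. and Mroueh quoted above.

## A Proof for the optimal constant

*Proof of Theorem 2.* We first check that

$$K_1=0\qquad\text{and}\qquad K_m\le cm\quad\text{for all integers }m\ge2.\tag{2}$$

For $m=2,3,4$, the ratio $K_m/m$ is less than $0.10$, $0.15$ and $0.16$ respectively. For $x\ge5$, the function $\log x-1+\frac1x$ has derivative $\frac{x-1}{x^2}\le\frac4{25}<c$. Hence $K_m\le K_5+c(m-5)=cm$ for $m\ge5$.

Now keep the notation from the proof of Theorem 1, fix $i$, and rescale $I_i$ to the unit interval by setting

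$$h(t)=\frac{g(a_{i-1}+p_it)}{r_i}=\frac{n\,(a_{i-1}+p_it)^{n-1}}{r_i}\qquad\text{for }t\in[0,1].$$

This polynomial has nonnegative coefficients and integral $1$. It is therefore a mixture $h=\sum_{m=1}^nw_mg_m$, with $w_m\ge0$ and $\sum_mw_m=1$. Note that $h(1)-h(0)=\sum_{m=2}^nmw_m$. We obtain

$$
\begin{aligned}
\varepsilon_i&=p_ir_i\int_0^1h\log h\\
&\le p_ir_i\sum_{m=1}^nw_mK_m&&\text{by convexity of }y\log y\text{ and Proposition 1}\\
&\le c\,p_ir_i\sum_{m=2}^nmw_m&&\text{by (2)}\\
&=c\,p_ir_i\bigl(h(1)-h(0)\bigr)\\
&=c\,p_i\Delta_i.
\end{aligned}
$$

Summing over $i$ as before gives $\varepsilon\le c\,np_{\max}$.

Finally, if $P$ is a point mass and $n=5$, then $P_{(n)}=P$ and $p_{\max}=1$, so $\varepsilon=K_5=c\,np_{\max}$. Hence the constant cannot be reduced. □
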